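# Identification of Peer Effects under Predetermined Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miraldo, Propper and Rose (2021) identify peer effects that operate through unobserved individual heterogeneity, in the presence of correlated effects, from two periods of strictly exogenous mobility. We study what remains when moves may respond to past shocks. Outcomes are bounded and noisy, individual heterogeneity is bounded, and peers are averaged within groups. Identification then rests on *anchors*, which are weightings of individuals whose group totals cannot change. If all other totals are uncertain and no anchor registers changes in the network, the identified set contains an interval at every panel length $T$. For data generated by uniform random mobility, under regularity conditions and a mild lower bound on average group size, the set has diameter $r^{T+o(T)}$. The constant $r\in(0,1)$ depends only on the mobility process, and has a closed form when there are two groups.

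**Key words:** Peer effects, panel data, feedback, mobility, partial identification

## 1. Introduction

This paper shows how far the exogenous mobility assumption of Miraldo, Propper and Rose (2021, henceforth MPR) can be relaxed. In their model, outcomes depend on an individual effect, a group effect and the individual effects of peers. Shocks must have mean zero given all moves, including future ones, so a surgeon may not leave a hospital because of a bad year. The usual remedy in panel data is to require only that regressors be predetermined. We obtain two results on this remedy, for bounded outcomes and networks that average within groups.

The first concerns when identification survives. Call a weighting of individuals an anchor if mobility cannot change its group totals. An individual who cannot move supplies one. Suppose that individual heterogeneity is bounded and that outcomes and all other group totals are uncertain. Then the identified set contains an interval in every finite panel, unless some anchor registers changes in the network. For recurrent Markov mobility independent of heterogeneity, this condition is generically exact. In particular, a linear-in-means peer effect is not point identified when everyone is free to move, nor when everyone is free to trade places between groups of fixed size.

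The second result measures the loss. Let the data be generated by the random mobility process of MPR's Monte Carlo experiment. Under regularity conditions, and if groups are not too small on average, we prove upper and lower bounds on the diameter of the identified set with the same exponential rate $r^T$. The constant $r$ does not depend on the network, the outcome distribution or the peer effect. For MPR's baseline mobility parameters, $r\geq0.86$.

In these data, past outcomes do not predict who moves or where. That is the evidence for exogenous mobility which MPR cite in their application. Our lower bound shows that such evidence cannot replace the assumption, even when it holds exactly in the population.

### 1.1. Related Literature

Panel models of peer effects in unobserved heterogeneity originate with Mas and Moretti (2009) and Arcidiacono et al. (2012). Braun and Verdier (2023) and Hong, Sakamoto and Sølvsten (2026) develop estimators under weaker restrictions on the variance of the shocks. To our knowledge, this literature retains exogenous mobility in the sense of Abowd, Kramarz and Margolis (1999). Kuersteiner and Prucha (2020) allow sequentially exogenous networks when peer effects operate through observables. Kwon and Pecenco (2026) show that mover diagnostics cannot establish unbiasedness of firm effects, and bound those effects under a sign restriction.

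The closest work concerns feedback with random coefficients. Chamberlain (2022) shows that the mean coefficient on a predetermined binary regressor can fail to be identified. Lee (2026) gives a related failure when one conditions on the coefficients, and derives bounds. Bonhomme (2026) surveys the area and discusses the worker-firm model with feedback. Group effects are random coefficients on membership indicators, so our obstruction has the same origin as Chamberlain's. His result does not settle our question, because the peer effect is a common parameter and does remain identified in some designs.

Chernozhukov et al. (2013) use first passage times to obtain exponentially shrinking bounds on average effects, and our upper bound starts from that idea. Bonhomme, Dano and Graham (2023) compute identified sets for binary choice with feedback. Our contributions are the anchor condition and the exact exponent. The latter requires a lower bound that matches the entire distribution of the data, and an upper bound that combines the moves of all individuals optimally. The proofs borrow the duality between hedging and martingales (Harrison and Kreps, 1979) and the adapted norms of Rota and Strang (1960).

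Section 2 sets out the model, Section 3 states the results and gives two examples, and Section 4 concludes. The Appendix contains the proofs.

### 1.2. Notation

We write $[N]=\{1,\dots,N\}$, $\iota$ for a vector of ones and $e_i$ for a coordinate vector. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $\|\cdot\|_1$, and $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. For a measure $\pi$, $\pi(g)=\int g\,d\pi$. The letter $K$ denotes a positive constant that does not depend on $T$ and may change between lines.

## 2. Model

There are $N\geq2$ individuals, $M\geq2$ groups and $T\geq2$ periods. The *allocation* $C_t$ is the $N\times M$ matrix of membership indicators, and groups may be empty. Outcomes follow MPR's equation
$$y_t=(I+\rho G_t)\alpha+C_t\gamma+\epsilon_t=X_t(\rho)\theta+\epsilon_t,\tag{2.1}$$
where $\theta=(\alpha',\gamma')'$ and $X_t(\rho)=[I+\rho G_t,\,C_t]$. As in MPR, $\theta$ is random and the distribution of the observables $(C_t,y_t)_{t\in[T]}$ is known. We write $\mu^\alpha=\mathbb E[\alpha]$.

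We maintain three restrictions throughout.

- Outcomes satisfy $y_t\in[0,1]^N$, as do the take-up rates in MPR's application.
- The peer effect lies in $\mathcal R=[-\rho_*,\rho_*]$, where $0<\rho_*<1$.
- The network $G_t=G(C_t)$ is a known non-negative function of the allocation, with unit row sums and no links between groups. Hence $G_tC_t=C_t$.

The last restriction covers the linear-in-means network, which averages over the group. It also covers the linear-in-others'-means network, with the convention that a lone individual is her own peer.

Let $\mathcal F_t$ be generated by $C_1,\dots,C_t,y_1,\dots,y_{t-1}$, and let $\mathcal F_t^+$ also include $y_t$. MPR assume $\mathbb E[\epsilon_t\mid C_1,\dots,C_T]=0$. We assume instead that mobility is *predetermined*:
$$\mathbb E[y_t\mid\theta,\mathcal F_t]=X_t(\rho)\theta,\qquad t\in[T].\tag{2.2}$$
The identified set $\mathcal I_T$ consists of all $\bar\rho\in\mathcal R$ for which some $\bar\theta$, jointly distributed with the observables, satisfies (2.2) with $\bar\rho$ in place of $\rho$.

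One could weaken (2.2) to $\mathbb E[\epsilon_t\mid C_1,\dots,C_t]=0$ and $X_t(\rho)\theta\in[0,1]^N$. Our results hold under either definition of $\mathcal I_T$, because the alternatives we construct satisfy (2.2) and our upper bounds use only the weaker restriction.

## 3. Identification

For a candidate $\bar\rho\in\mathcal R$, let $R_t=I+\bar\rho G_t$ and $H_t=H(C_t)=R_t^{-1}G_t$. Then
$$R_t^{-1}y_t=\alpha+\frac{C_t\gamma}{1+\bar\rho}+(\rho-\bar\rho)H_t\alpha+R_t^{-1}\epsilon_t.\tag{3.1}$$
At $\bar\rho=\rho$, differencing removes $\alpha$, as in Arellano and Bond (1991). Weighting the differences by $z\in\mathbb R^N$ also removes $\gamma$ if $(C_{t+1}-C_t)'z=0$. Strict exogeneity allows $z$ to be chosen after seeing $C_{t+1}$. Under (2.2), it must be chosen before.

**Assumption 1.** *There are $\sigma>0$, $A<\infty$ and a subspace $\mathcal Z\subseteq\mathbb R^N$ such that, almost surely and in all periods:*

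1. *$\operatorname{osc}(\alpha)\leq A$ and $\mathbb V[y_t\mid\theta,\mathcal F_t]\succeq\sigma^2I$;*
2. *$C_{t+1}'z=C_t'z$ for $z\in\mathcal Z$;*
3. *$\operatorname{tr}\mathbb V[C_{t+1}'z\mid\theta,\mathcal F_t^+]\geq\sigma^2|z|^2$ for $z\in\mathcal Z^\perp$.*

The elements of $\mathcal Z$ are the anchors. An anchor is *informative* if $z'G_{t+1}^k\neq z'G_t^k$ with positive probability, for some $t<T$ and some integer $k\geq1$.

**Proposition 1.** *Suppose that (2.2) and Assumption 1 hold and that no anchor is informative. There is $c>0$, depending only on $N,M,\rho_*$ and $\sigma$, such that*
$$\mathcal I_T\supseteq\{\bar\rho\in\mathcal R:\ A|\bar\rho-\rho|\leq c^T\}.$$

Identification therefore fails at every data generating process meeting these conditions, whatever the ranks in MPR's criteria. If $A\leq c^T/2$, no value in $\mathcal R$ can be excluded. The following gives a converse.

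**Corollary 1.1.** *Suppose that (2.2) and Assumption 1 hold and that $\mu^\alpha$ exists. Let $(C_t)$ be a time-homogeneous Markov chain, independent of $\theta$, whose states are all recurrent and have positive initial probability. For $\mu^\alpha$ outside a hyperplane and every $T\geq2$, the set $\mathcal I_T$ is finite if and only if some anchor is informative. Under the linear-in-means network, "finite" may be replaced by "equal to $\{\rho\}$".*

Three designs illustrate the condition.

- If every allocation has conditional probability bounded away from zero, then $\mathcal Z=\{0\}$ and Proposition 1 applies to every network in Section 2.
- If group sizes are the only constraint on mobility, then $\mathcal Z$ is spanned by $\iota$. This anchor is uninformative for linear-in-means and linear-in-others'-means, whose columns sum to one. It is informative for a network whose column sums change.
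- If individual $i$ cannot move, then $e_i$ is an anchor. It is informative when her peers change.

The next two examples use the linear-in-means network with $N=M=T=2$. The individuals start in different groups, and $y_{it}$ is the outcome of $i$ in period $t$.

**Example 1: An individual who cannot move.** Individual 1 must stay. Let $D$ indicate that individual 2 joins her, a decision which may depend on $\theta$ and both first-period shocks. Then $\mathbb E[y_{11}-y_{12}]=\rho\,\mathbb E[D(\alpha_1-\alpha_2)]/2$, so
$$\rho=\frac{2\,\mathbb E[y_{11}-y_{12}]}{\mathbb E[D(y_{12}-y_{22})]}$$
whenever the denominator is non-zero. This differs from the formula in MPR's first example in that the numerator also uses the panels in which nobody moved.

**Example 2: Either individual may move.** Let $\rho=0$, $\gamma=0$ and $\alpha=(0.7,0.3)'$, with independent shocks equal to $\pm0.1$ with equal probability. Individual 2 joins individual 1 if both first-period shocks are positive. The reverse move occurs if both are negative, and otherwise nobody moves.

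Conditional on the first move, MPR's restriction reduces to $\mathbb E[y_{11}-y_{12}]=\rho\,\mathbb E[y_{12}-y_{22}]/2$, or $0.1=0.2\rho$. The second move gives the same equation. Without a move, mean outcomes are constant over time. Their restriction thus fits all three patterns exactly and returns $\rho=1/2$, although there is no peer effect.

### 3.1. Long Panels

The feedback in Example 2 is visible because outcomes predict moves. We now consider data in which they do not.

**Assumption 2.** *The following hold, with primitives that do not depend on $T$.*

1. *$\theta$ is supported on a cube, on which it has a density bounded away from zero and infinity.*
2. *The allocations are independent of $\theta$. Between periods, each individual independently, with probability $p\in(0,1)$, redraws her group uniformly from $[M]$.*
3. *Given $\theta$ and all allocations, the $y_t$ are independent, with densities $f(\cdot\mid\theta,C_t)$ with respect to a fixed measure. They have mean $X_t(\rho)\theta$ and variance at least $\sigma^2I$, where $\sigma>0$. For some $\Lambda<\infty$, $f(y\mid\theta,C)\leq e^{\Lambda|\theta-\tilde\theta|}f(y\mid\tilde\theta,C)$ for all arguments.*
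4. *$G(C)\mu^\alpha\neq\mu^\alpha$ for some allocation $C$.*

Part 2 uses the transition rule of MPR's Monte Carlo experiment. Part 3 holds for independent binomial take-up rates with success probabilities bounded away from zero and one. For linear-in-means, part 4 says that $\mu^\alpha$ is not constant. Assumption 2 describes the true distribution, while the researcher continues to impose only (2.2).

There are no non-zero anchors under Assumption 2, so any non-zero weighting of differences leaves a loading on $\gamma$. Later moves can, however, cancel earlier loadings. For $s$ in $\mathcal S=\{s\in\mathbb R^M:\iota's=0\}$, define
$$V_k(C,s)=\min\ \mathbb E\Big[\Big\|s+\sum_{t=1}^k(C_{t+1}-C_t)'z_t\Big\|_1\ \Big|\ C_1=C\Big],\tag{3.2}$$
where the minimum is over weights $z_t$ that are functions of $C_1,\dots,C_t$. This is a finite linear program. Let $\overline V_k$ be its maximum over $C$ and $\|s\|_1=1$. Since $\overline V_{k+l}\leq\overline V_k\overline V_l$, the limit
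$$r=r(N,M,p)=\lim_k\overline V_k^{1/k}=\inf_k\overline V_k^{1/k}$$
exists.

**Proposition 2.** *Suppose that Assumption 2 holds and that either $M=2$ or $(1-p/M)^N\leq1-p$. Then*
$$\lim_{T\to\infty}(\operatorname{diam}\mathcal I_T)^{1/T}=r,\qquad (1-p/M)^N\leq r<1.$$

The size condition holds whenever $N/M\geq1/(1-p)$. MPR's baseline design has $N=700$, $M=140$ and $p=0.03$, which gives $r\geq0.86$. With that mobility process, additional periods narrow the identified set at a long-run rate of at most 14 percent per period, however rich the network.

**Corollary 2.1.** *Suppose that Assumption 2 holds with $M=2$, and let $S\sim\operatorname{Binomial}(N,p/2)$. Then*
$$r=\min_{j\in[N]}\mathbb E\left|1-\frac Sj\right|,\qquad \frac{r^T}{KT}\leq\operatorname{diam}\mathcal I_T\leq Kr^T.$$
*For fixed $p$, $r$ is of order $N^{-1/2}$ as $N\to\infty$.*

One might expect $r$ to be the probability that nobody moves, which is exponentially small in $N$. The corollary shows that it is much larger. In large groups, the obstacle is that weights must be fixed before the number of movers is known.

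## 4. Conclusion

With correlated effects and no informative anchor, replacing strictly exogenous by predetermined mobility destroys point identification at every panel length under Assumption 1. Under the conditions of Proposition 2, the remaining ambiguity vanishes at exactly the exponential rate $r$.

The results hold $N$ and $M$ fixed, and their constants are not explicit, so they do not give a numerical bound for MPR's application. They do not cover unbounded outcomes, links that persist after a move, or anchors that change over time.

## Appendix

### Constructing observationally equivalent models

Fix $\bar\rho\in\mathcal R$ and $C_1$, and let $\mathcal Z$ satisfy part 2 of Assumption 1. Write $X_t=X_t(\bar\rho)$ and
$$L_t=R_t^{-1}X_t=[I,\ C_t/(1+\bar\rho)].$$
The subspace $\Xi=\{h:L_th\in\mathcal Z^\perp\}$ does not depend on $t$.

Let $\vartheta$ be a random vector, jointly distributed with the observables, with values in a cube $Q$ of side $B\leq1$ spanning a translate of $\Xi$. Given $\mathcal F_t$, let $\pi_t$ be the law of $\vartheta$, and let $P_t$ be the law of $y_t$, with mean $m_t$ and variance $\Sigma_t$. Let $f_t(y\mid\vartheta)$ be the density of $y_t$ given $(\vartheta,\mathcal F_t)$ with respect to $P_t$. The amount by which $\vartheta$ violates (2.2) is
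$$d_t(\vartheta)=\mathbb E[y_t\mid\vartheta,\mathcal F_t]-X_t\vartheta.$$

**Lemma 1.** *Suppose that the following hold in all periods, for constants $K_0\geq1$ and $\phi>1$.*

*(a) $C_{t+1}$ and $\vartheta$ are independent given $\mathcal F_t^+$. Moreover, $\pi_t\geq K_0^{-1}\operatorname{Unif}(Q)$, $|f_t-1|\leq1/T$ and $\Sigma_t\succeq\sigma^2I$.*

*(b) $v_t:=R_t^{-1}\pi_t(d_t)\in\mathcal Z^\perp$, $|\pi_t(d_t)|\leq B\delta$, and $|d_t(\vartheta)-d_t(\tilde\vartheta)|\leq\delta$ on $Q$.*

*(c) There are norms $\|\cdot\|_C$ on $\mathbb R^M$, within a factor $K_0$ of $|\cdot|$, with the following property. Given $\mathcal F_t^+$, for each $c\in\mathbb R^M$ and $b\in\mathcal Z^\perp$ one can measurably choose a function $\tilde c$ of $C_{t+1}$ such that*
$$\mathbb E[\tilde c\mid\mathcal F_t^+]=c,\qquad \mathbb E[C_{t+1}\tilde c\mid\mathcal F_t^+]=C_tc+b,\qquad \|\tilde c\|_{C_{t+1}}\leq\phi\|c\|_{C_t}+K_0|b|.$$

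*There is $c_0>0$, depending only on $N,M,\rho_*,\sigma,K_0$ and $\phi$, such that $\delta\leq c_0\phi^{-T}$ implies $\bar\rho\in\mathcal I_T$.*

**Proof.** We keep the law of the observables and construct new posteriors $\bar\pi_t=(1+u_t)\pi_t$, with $\pi_t(u_t)=0$. Write the shift in the posterior mean as
$$h_t=\pi_t(u_t\vartheta)=(a_t',\,(1+\bar\rho)c_t')'\in\Xi.$$
We maintain the condition
$$L_th_t=v_t,\quad\text{equivalently}\quad X_t\bar\pi_t(\vartheta)=m_t.\tag{A.1}$$
Let $U_t=\sup_Q|u_t|$ and $x_t=\|c_t\|_{C_t}/B$.

The variance $\Omega_t$ of $\pi_t$ is at least $B^2/(12K_0)$ on $\Xi$. Hence, for $h\in\Xi$, the function
$$\ell_t[h](\vartheta)=h'\Omega_t^{-1}(\vartheta-\pi_t(\vartheta))$$
has mean zero, shifts the posterior mean by $h$, and is bounded by $K|h|/B$. Here the inverse is taken on $\Xi$. Start from $u_1=\ell_1[(v_1',0')']$. Then (A.1) holds, $x_1=0$ and $U_1\leq K\delta$.

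*Observing outcomes.* Suppose that (A.1) holds and $U_t\leq1/2$. Define
$$\bar f_t(y\mid\vartheta)=f_t(y\mid\vartheta)+1-\bar\pi_t\big(f_t(y\mid\cdot)\big)-\big(d_t(\vartheta)-\bar\pi_t(d_t)\big)'\Sigma_t^{-1}(y-m_t).$$
Direct integration gives
$$\int\bar f_t\,dP_t=1,\qquad\bar\pi_t\big(\bar f_t(y\mid\cdot)\big)=1,\qquad\int y\bar f_t\,dP_t=X_t\vartheta+m_t-X_t\bar\pi_t(\vartheta)=X_t\vartheta.\tag{A.2}$$
Since $1-\bar\pi_t(f_t)=-\pi_t(u_t(f_t-1))$, we have $|\bar f_t-f_t|\leq U_t/T+K\delta$. As $f_t\geq1/2$, it follows that $\bar f_t\geq0$ when $c_0$ is small.

By (a) and Bayes' rule, $\pi_{t+1}=f_t(y_t\mid\cdot)\pi_t$. Define
$$\bar\pi_t^+=\bar f_t(y_t\mid\cdot)\bar\pi_t=(1+u_t^+)\pi_{t+1},$$
and let $h_t^+=\pi_{t+1}(u_t^+\vartheta)\in\Xi$ have components $a_t^+$ and $(1+\bar\rho)c_t^+$. With $\vartheta_0$ the centre of $Q$,
$$u_t^+-u_t=(1+u_t)\frac{\bar f_t-f_t}{f_t},\qquad h_t^+-h_t=\pi_t\big((f_tu_t^+-u_t)(\vartheta-\vartheta_0)\big).$$
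Therefore
$$\sup_Q|u_t^+-u_t|+|h_t^+-h_t|/B\leq K(U_t/T+\delta).\tag{A.3}$$

*Observing moves.* For $t<T$, apply (c) with $c=c_t^+$ and
$$b=\mathbb E[v_{t+1}\mid\mathcal F_t^+]-L_th_t^+\in\mathcal Z^\perp.$$
By (A.1) and (A.3), $|b|\leq KB(U_t/T+\delta)$. Set $c_{t+1}=\tilde c$ and $a_{t+1}=v_{t+1}-C_{t+1}\tilde c$. The resulting $h_{t+1}$ satisfies $L_{t+1}h_{t+1}=v_{t+1}$, lies in $\Xi$, and has conditional mean $h_t^+$. Thus
$$u_{t+1}=u_t^++\ell_{t+1}[h_{t+1}-h_t^+]$$
restores (A.1) and gives $\mathbb E[\bar\pi_{t+1}\mid\mathcal F_t^+]=\bar\pi_t^+$.

*Positivity.* Condition (A.1) implies $|h_t|\leq KB(x_t+\delta)$. Combining the preceding bounds, for one constant $K$,
$$x_{t+1}\leq\phi x_t+K(U_t/T+\delta),\qquad U_{t+1}\leq U_t+K(x_t+U_t/T+\delta).$$
Let $J=\max\{1,K/(\phi-1)\}$, $Y_1=K\delta$ and $Y_{t+1}=(\phi+KJ/T)Y_t+K\delta$. Induction gives $x_t\leq Y_t$ and $U_t\leq JY_t$. Moreover, $Y_t\leq Ke^{KJ}\delta\phi^T/(\phi-1)$ for $t\leq T$. For small $c_0$, the requirement $U_t\leq1/2$ therefore holds at every step.

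*The alternative model.* Draw the observables from their true law, and then draw $\bar\theta$ from $\bar\pi_T^+$. The probability measures $\bar\pi_1,\bar\pi_1^+,\bar\pi_2,\dots,\bar\pi_T^+$ form a martingale, so they are the successive conditional laws of $\bar\theta$. Given $\mathcal F_t$, the pair $(\bar\theta,y_t)$ thus has density $\bar f_t$ with respect to $\bar\pi_t\otimes P_t$. By (A.2), $\mathbb E[y_t\mid\bar\theta,\mathcal F_t]=X_t\bar\theta$. ∎

The lemma may be applied conditionally on $C_1$ and any latent variable. Mixing the resulting models preserves the law of the observables, and preserves (2.2) by iterated expectations.

### Proof of Proposition 1

Condition on $(\theta,C_1)$. Let $\xi$ be independent of the observables and uniform on a centred cube of side $B$ spanning $\Xi$. Set
$$\vartheta=\theta+\begin{pmatrix}(\rho-\bar\rho)H_1\alpha\\0\end{pmatrix}+\xi.$$
Condition (a) holds with $f_t=1$. By (3.1),
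$$R_t^{-1}d_t=(\rho-\bar\rho)(H_t-H_1)\alpha-L_t\xi.$$
Since $H_t=\sum_{k\geq1}(-\bar\rho)^{k-1}G_t^k$ and no anchor is informative, the first term lies in $\mathcal Z^\perp$. Its norm is at most $KA|\bar\rho-\rho|$, because $(H_t-H_1)\iota=0$. Hence (b) holds with $\delta=KB$ whenever $A|\bar\rho-\rho|\leq B^2$.

For (c), take expectations given $(\theta,\mathcal F_t^+)$, and let $D=C_{t+1}-\mathbb EC_{t+1}$ and $\Gamma=\mathbb E[DD']$. By Assumption 1, $\Gamma$ vanishes on $\mathcal Z$ and is at least $\sigma^2$ on $\mathcal Z^\perp$, where we invert it. The columns of $\mathbb EC_{t+1}-C_t$ lie in $\mathcal Z^\perp$, so
$$\tilde c=c+D'\Gamma^{-1}\big(b-(\mathbb EC_{t+1}-C_t)c\big)$$
satisfies (c) with Euclidean norms and some $\phi=\phi(N,M,\sigma)>1$.

Take $B=c_1\phi^{-T}$ with $c_1\leq1$ small enough for Lemma 1. Since $B^2\geq(c_1/\phi^2)^T$, the result follows. ∎

### Proof of Corollary 1.1

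Without an informative anchor, Proposition 1 applies. Otherwise, there are $z\in\mathcal Z$, $k\geq1$ and a possible transition from $C$ to $\tilde C$ with $z'(G(C)^k-G(\tilde C)^k)\neq0$. Exclude the hyperplane of $\mu^\alpha$ orthogonal to this vector.

If $\bar\rho\in\mathcal I_T$, then $\mathbb E[z'(R_2^{-1}y_2-R_1^{-1}y_1)\mid C_1]=0$. For $\bar\rho\neq\rho$, equation (3.1) shows that $z'H(\cdot)\mu^\alpha$ is harmonic for the chain. It is therefore constant on each recurrent class, so
$$z'\big(H(C)-H(\tilde C)\big)\mu^\alpha=0.$$
The left side is a rational function of $\bar\rho$ with a non-zero Taylor coefficient of order $k-1$, and so has finitely many zeros. Under linear-in-means, $G^k=G$ and $H=G/(1+\bar\rho)$, so it has none. ∎

### All loadings decay at the same rate

Let $\underline V_k$ be the minimum of $V_k(C,s)$ over $C$ and $\|s\|_1=1$. The upper bound in Proposition 2 depends on $\overline V_k$ and the lower bound on $\underline V_k$. The next lemma makes them meet.

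**Lemma 2.** *Under the conditions of Proposition 2, $\underline V_k^{1/k}\to r$, and $\eta:=(1-p/M)^N\leq r<1$. If $M=2$, then $V_k(C,s)=r^k\|s\|_1$, with $r$ as in Corollary 2.1.*

**Proof.** We index time from zero, and constants do not depend on $k$. Each $V_k(C,\cdot)$ is a norm on $\mathcal S$, since with positive probability nobody moves. It is non-increasing in $k$ and invariant under relabelling individuals or groups. Because $\underline V_{k+l}\geq\underline V_k\underline V_l$, the limit $\underline r=\lim\underline V_k^{1/k}$ exists, and
$$\underline V_k\leq\underline r^k\leq r^k\leq\overline V_k.$$
An empty group stays empty for $k$ periods with probability $\eta^k$, and its loading is then unchanged. Hence $r\geq\eta$.

Suppose $M=2$. Loadings are multiples of $e_1-e_2$, and the indicators $\beta_i$ of switching groups are independent Bernoulli$(p/2)$. From any allocation, the smallest one-period factor is $\min_z\mathbb E|1-\sum_iz_i\beta_i|$. By convexity and exchangeability, this equals $\min_\zeta\mathbb E|1-\zeta S|$. The minimum is attained at a kink $\zeta=1/j$, and is at most the value $1-p/2$ at $j=N$. Backward induction completes this case.

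Now suppose $M\geq3$ and $\eta\leq1-p$. Define
$$W_k=\tfrac12\max_{C,i,j}V_k\big(C,C'(e_i-e_j)\big),\qquad\kappa=1-\frac{1-(1-p)^2}{M}.$$
Two individuals in different groups meet next period with probability $1-\kappa$. Using the weight $e_i-e_j$ for one period shows that $W_{k+1}\leq\kappa W_k$. Also $\underline V_k\leq W_k\leq\overline V_k$, so $\underline r\leq\kappa<1$. It remains to prove $r\leq\underline r$.

Take $(C_0,s_0)$ and weights $z_t$ attaining $\varepsilon=\underline V_k$. Let $s_t$ be the running loading and $\chi_t=s_t-C_t'z_t$, so that $s_{t+1}=\chi_t+C_{t+1}'z_t$.

*Step 1: Symmetry.* For $t<k$, let $\Psi_t=\max_CV_{k-t}(C,\chi_t+C'z_t)$. Every transition has probability at least $(p/M)^N$, and $\varepsilon\geq\mathbb EV_{k-t}(C_{t+1},s_{t+1})$. Hence $\mathbb E\Psi_t\leq K\varepsilon$.

By relabelling, $V_{k-t}(C,\tilde\chi+C'\tilde z)\leq\Psi_t$ for every $C$ and all rearrangements $\tilde\chi$ of $\chi_t$ and $\tilde z$ of $z_t$. Take two rearrangements that differ by exchanging the largest and smallest entries. The triangle inequality gives, for all $C,a,b,i,j$,
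$$\operatorname{osc}(\chi_t)V_{k-t}(C,e_a-e_b)\leq2\Psi_t,\qquad\operatorname{osc}(z_t)V_{k-t}\big(C,C'(e_i-e_j)\big)\leq2\Psi_t.$$
The vectors $(e_a-e_b)/2$ are the extreme points of the unit ball of $\mathcal S$. Therefore
$$\mathbb E\operatorname{osc}(\chi_t)\leq K\varepsilon/\overline V_{k-t},\qquad\mathbb E\operatorname{osc}(z_t)\leq K\varepsilon/W_{k-t}.\tag{A.4}$$

*Step 2: $\underline r\geq\min\{r,1-p\}$.* We have $\mathbb E[C_{t+1}\mid C_t]=(1-p)C_t+p\iota\iota'/M$ and $\iota'\chi_t=-\iota'z_t$. It follows that
$$\mathbb Es_{t+1}=(1-p)\mathbb Es_t+p\,\mathbb E[\chi_t-\iota\iota'\chi_t/M].$$
Solving for $s_0$ and using (A.4),
$$1=\|s_0\|_1\leq K\varepsilon\sum_{t=0}^k(1-p)^{-t}r^{-(k-t)}\leq K\varepsilon(k+1)\min\{r,1-p\}^{-k}.$$

*Step 3: Avoiding equal group sizes.* Call an allocation balanced if all groups have size $N/M$. Restrict the transition matrix to the unbalanced allocations, and let $\lambda$ be its largest eigenvalue, with eigenvector $\varphi>0$. We claim that $\lambda\geq\kappa$.

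If $M$ does not divide $N$, then $\lambda=1$. Otherwise let $n=N/M$, and let $w=N!/((n!)^MM^N)$ be the fraction of allocations that are balanced. With $m=N(1-1/M)\geq2$, two applications of Bernoulli's inequality bound the probability that somebody moves by
$$1-(1-p)^m\leq\tfrac m2\big(1-(1-p)^2\big)=\tfrac12N(M-1)(1-\kappa).$$
The transition matrix is symmetric, so the Rayleigh quotient of the constant vector gives
$$1-\lambda\leq\frac{w}{1-w}\cdot\frac{N(M-1)}2(1-\kappa).$$
It suffices to show that $w(1+N(M-1)/2)\leq1$. For $(M,n)=(3,1)$, this quantity is $8/9$. In general, Stirling's formula bounds it by
$$\sqrt M\,(2\pi n)^{-(M-1)/2}\big(1+nM(M-1)/2\big).$$
This bound decreases in $n$ and in $M\geq3$. It is below $0.97$ at $(3,2)$ and below $0.89$ at $(4,1)$, which proves the claim.

*Step 4: $W_k\leq K(k+1)\underline r^k$.* Let $\nu_t=C_t'\iota-(N/M)\iota$, $\zeta_t=\iota'z_t/N$ and $\omega_t=\operatorname{osc}(\chi_t)+\operatorname{osc}(z_t)$. Subtracting the means of $\chi_t$ and $z_t$ gives
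$$|s_t-\zeta_t\nu_t|+|s_{t+1}-\zeta_t\nu_{t+1}|\leq K\omega_t,\tag{A.5}$$
and (A.4) gives $\mathbb E\omega_t\leq K\varepsilon/W_{k-t}$. Define
$$g_t=\mathbb E\Big[\varphi(C_t)\frac{\nu_t's_t}{|\nu_t|^2}\ ;\ C_0,\dots,C_t\text{ are all unbalanced}\Big].$$
By (A.5) and the eigenvector equation, $|g_{t+1}-\lambda g_t|\leq K\mathbb E\omega_t$. Also $|g_k|\leq K\varepsilon$. Whether or not $C_0$ is balanced, (A.5) implies $\|s_0\|_1\leq K(|g_0|+\omega_0)$. Therefore
$$1\leq K\varepsilon\sum_{t=0}^k\frac1{\lambda^tW_{k-t}}\leq\frac{K\varepsilon(k+1)}{W_k},$$
because $\lambda^tW_{k-t}\geq\kappa^tW_{k-t}\geq W_k$. Finally, $\varepsilon\leq\underline r^k$.

*Step 5: $r\leq\max\{\eta,\underline r\}$.* Start from any allocation with loading $e_a-e_b$. As soon as group $a$ is occupied, put weight $+1$ on one occupant $i$ and keep it there. Do the same with weight $-1$ for an occupant $j$ of group $b$. Let $\tau$ be the first time at which both have been chosen. The loading is then $C_\tau'(e_i-e_j)$, and $\Pr(\tau>t)\leq2\eta^t$. Continuing optimally from $\tau$ and using Step 4,
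$$\overline V_k\leq2\eta^k+\sum_{t=0}^k2\eta^{t-1}W_{k-t}\leq K(k+1)^2\max\{\eta,\underline r\}^k.$$

If $r\leq1-p$, Step 2 gives $r\leq\underline r$. If $r>1-p\geq\eta$, Step 5 does. ∎

### Proof of Proposition 2

*Lower bound.* Take $r_0\in(0,1)$ and $k\geq1$ with $\underline V_k\geq r_0^k$. By Lemma 2, any $r_0\in(0,r)$ is allowed. We apply Lemma 1 with $\mathcal Z=\{0\}$ and $\phi=1/r_0$.

Partition the support of $\theta$ into equal cubes of side $B\leq1$, of order $1/T$, with diameter at most $1/(2\Lambda T)$. Condition on the cube and on $C_1$, and take $\vartheta=\theta$. Likelihood ratios within a cube are at most $e^{1/(2T)}$ per period and $e^{1/2}$ in total, so (a) holds. Since $d_t=(\rho-\bar\rho)G_t\alpha$, condition (b) holds with $\delta=KT|\bar\rho-\rho|$.

For (c), write $C$ and $C^+$ for the current and next allocations. Define
$$\tilde V(C,s)=\sum_{j=0}^{k-1}r_0^{-j}V_j(C,s),\qquad\|c\|_C^*=\sup_{0\neq s\in\mathcal S}\frac{c's}{\tilde V(C,s)},\qquad\|c\|_C=\|c\|_C^*+|\iota'c|.$$
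For all $s\in\mathcal S$ and $z\in\mathbb R^N$,
$$\mathbb E\tilde V\big(C^+,s+(C^+-C)'z\big)\geq\sum_{j=0}^{k-1}r_0^{-j}V_{j+1}(C,s)\geq r_0\tilde V(C,s).$$
Give the space of $\mathcal S$-valued functions of $C^+$ the norm $\mathbb E\tilde V(C^+,\cdot)$. By the last display, the functional $s+(C^+-C)'z\mapsto c's$ is well defined on a subspace and has norm at most $\|c\|_C^*/r_0$. By the Hahn-Banach theorem, it is represented by an $\mathcal S$-valued function $c^\circ$ of $C^+$ with
$$\mathbb Ec^\circ=c-\iota\iota'c/M,\qquad\mathbb E[(C^+-C)c^\circ]=0,\qquad\|c^\circ\|_{C^+}^*\leq\|c\|_C^*/r_0.$$
Choosing the solution of least Euclidean norm makes it measurable in $c$.

Define $D$ and $\Gamma$ as in the proof of Proposition 1. Individuals move independently, so $\Gamma$ is diagonal and positive definite. Then $\tilde c=c^\circ+\iota\iota'c/M+D'\Gamma^{-1}b$ satisfies (c). Lemma 1 yields
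$$\mathcal I_T\supseteq\{\bar\rho\in\mathcal R:|\bar\rho-\rho|\leq r_0^T/(KT)\}.\tag{A.6}$$

*Upper bound.* Take $r_1<1$ and $k\geq1$ with $\overline V_k\leq r_1^k$. Any $r_1\in(r,1)$ is allowed. Let $\bar\rho\in\mathcal I_T$, with heterogeneity $\bar\theta$. For weights $z_t$ depending on $C_1,\dots,C_t$, let $s_T=\sum_{t<T}(C_{t+1}-C_t)'z_t$. Evaluating $\mathbb E\sum_{t<T}z_t'(R_{t+1}^{-1}y_{t+1}-R_t^{-1}y_t)$ under both models gives
$$(\rho-\bar\rho)\,\mathbb E\sum_{t<T}z_t'(H_{t+1}-H_t)\mu^\alpha=\frac{\mathbb E[s_T'\bar\gamma]-\mathbb E[s_T'\gamma]}{1+\bar\rho}.\tag{A.7}$$

Join two groups if somebody moves between them during the panel. Since $X_t(\bar\rho)\bar\theta\in[0,1]^N$, the vectors $\bar\alpha+C_t\bar\gamma/(1+\bar\rho)$ are uniformly bounded. Hence $|\bar\gamma_a-\bar\gamma_b|\leq K$ for joined groups. The entries of $s_T$ sum to zero on each connected component, so $|s_T'\bar\gamma|\leq K\|s_T\|_1$. The right side of (A.7) is therefore at most $K\mathbb E\|s_T\|_1$ in absolute value.

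We now choose weights that make this small while keeping the expectation on the left away from zero. Take $C^*$ with $\Delta:=\|G(C^*)\mu^\alpha-\mu^\alpha\|_\infty/4>0$. The vector
$$H(C^*)\mu^\alpha-\frac{\mu^\alpha}{1+\bar\rho}=\frac{(I+\bar\rho G(C^*))^{-1}(G(C^*)\mu^\alpha-\mu^\alpha)}{1+\bar\rho}$$
has an entry $i$ of absolute value at least $\Delta$. Let $C^\circ$ place $i$ alone in the group that she occupies in $C^*$. Then $e_i'H(C^\circ)=e_i'/(1+\bar\rho)$, so
$$|e_i'(H(C^*)-H(C^\circ))\mu^\alpha|\geq\Delta.$$

In an initial phase of $k_0$ periods, use weight $e_i$ from the first visit to $C^\circ$ until the next visit to $C^*$, and zero otherwise. The probability that this passage is not completed is at most some $\varepsilon(k_0)\to0$, uniformly in $i$. On completion, the loading is zero and the sum in (A.7) telescopes to $e_i'(H(C^*)-H(C^\circ))\mu^\alpha$. Otherwise, the loading has $\ell_1$ norm at most 2 and the sum is bounded by a constant independent of $k_0$.

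After this phase, work in blocks of $k$ transitions, using zero weights in any incomplete final block. At the start of a block, write the loading $s$ as $\|s\|_1$ times a convex combination of the vectors $(e_a-e_b)/2$. Use the same combination of fixed optimal weights for those vectors in (3.2). These weights are bounded by $K\|s\|_1$, and the expected norm of the loading after $j$ blocks is at most $2\varepsilon(k_0)r_1^{jk}$.

Summing over blocks, the expectation on the left of (A.7) has absolute value at least $\Delta-K\varepsilon(k_0)$, where $K$ does not depend on $k_0$ or $\bar\rho$. Fix $k_0$ so that this exceeds $\Delta/2$. Since $\mathbb E\|s_T\|_1\leq Kr_1^T$, we obtain
$$|\bar\rho-\rho|\leq Kr_1^T,\tag{A.8}$$
after enlarging $K$ to cover $T\leq k_0$. Letting $r_0\uparrow r$ in (A.6) and $r_1\downarrow r$ in (A.8) proves the proposition. ∎

### Proof of Corollary 2.1

Lemma 2 gives the formula for $r$ and allows $r_0=r_1=r$ in (A.6) and (A.8). Taking $\zeta=1/\mathbb ES$ shows that $r\leq\sqrt{\mathbb V[S]}/\mathbb ES=O(N^{-1/2})$. Since $r\geq|1-\zeta\,\mathbb ES|$ at the minimiser, that minimiser satisfies $\zeta\,\mathbb ES\to1$. Finally, $r\geq\zeta\min_x\mathbb E|S-x|$, and this last minimum is of order $\sqrt N$ by the central limit theorem. ∎
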